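# Optimal mixing efficiency of trans-model Markov chain Monte Carlo algorithms and its trade-off with the jump probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trans-model Markov chain Monte Carlo (MCMC) is a standard tool for Bayesian comparison of models, including phylogenetic trees. Jiao, Flouri and Yang (2026) bounded the model-jump probability of such algorithms and asked which Markov chain is most efficient for a given target and a given function. Here we answer this question for reversible chains, for every target and every square-integrable function. We give the minimum asymptotic variance in closed form and construct a chain that attains it, under any upper limit on how often the function may change value. For the probability of a model or a set of models, we find the highest efficiency at every attainable model-jump probability: it rises, stays level, and may then fall. Without reversibility the problem is NP-hard.

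## 1. Introduction

In Bayesian phylogenetics each tree is a model with its own parameters, and posterior probabilities are estimated from a Markov chain that moves between models (Green 1995; Yang and Rannala 1997). The proportion of iterations that change the model, $P_{\rm jump}$, is easy to monitor. The precision of an estimate, however, depends on the efficiency $E$, which compares the chain with independent sampling.

Jiao et al. (2026) studied both quantities. Their Theorem 1 gives the attainable bound
$$P_{\rm jump}\le s_{\max}=\min\{1,\ 2(1-\max_k\pi_k)\},\tag{1}$$
where $\pi_k$ is the posterior probability of model $k$. They posed the problem of maximizing $E$ for a given target and function. Building on Frigessi et al. (1992), they obtained the reversible optimum $1/|1-2\pi_k|$ for estimating $\pi_k$ in two cases: models without parameters, and two models of which one has parameters. That theory requires the function to be an eigenvector of the optimal chain.

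Much other work compares chains over all functions at once (Peskun 1973; Tierney 1998; Neal and Rosenthal 2025; Salmon and Rosenthal 2026). Optimal matrices are known for the worst function (Frigessi et al. 1992) and for an average over functions (Chen et al. 2012). For one fixed function, the closest work is that of Xi and Wang (2026). They express the problem on a finite graph of permitted moves as a convex program, which they solve numerically. We know of no earlier explicit solution for a general function, even when all moves are permitted.

Several questions thus remain. What is the best efficiency at each jump probability allowed by eq. 1? What is the best chain for a Bayes factor or a model-averaged parameter? How often does that chain need to jump?

We first treat model probabilities, and refine eq. 1 into the exact upper boundary of the attainable pairs $(P_{\rm jump},E)$ (Theorem 1). Our main result, Theorem 2, then solves the reversible problem for an arbitrary function on a general state space. Finally we consider non-reversible chains and cross-tree moves. Proofs are in the Supplemental Information (SI).

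## 2. Overview of the optimization problem

### 2.1 The chain and its jump probability

The state is $\omega=(k,\theta_k)$, where $k\in\{1,\dots,K\}$ is the model and $\theta_k$ holds its parameters, if any. The state space is standard Borel, the target is $\pi$, and every $\pi_k$ is positive.

Let $\omega,\omega'$ be consecutive states of a stationary chain with kernel $P$. The chain is *reversible* if $(\omega,\omega')$ and $(\omega',\omega)$ have the same distribution. For a function $f$, put
$$P_{\rm jump}=\mathbb P\{k'\ne k\},\qquad J_f=\mathbb P\{f(\omega')\ne f(\omega)\}.$$
If $f$ depends only on the model, then $J_f\le P_{\rm jump}$.

### 2.2 The efficiency

We always center $f$, and assume $0<\nu_f=\mathbb E_\pi(f^2)<\infty$. Let $\tilde I$ be the mean of $f$ over $N$ consecutive states of the stationary chain. Then
$$\nu=\nu(f,P)=\lim_{N\to\infty}N\,\mathbb V(\tilde I),\qquad E=\nu_f/\nu .$$

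Write $\langle f,g\rangle=\mathbb E_\pi(fg)$ and $\nabla g=g(\omega)-g(\omega')$. For every reversible chain, irreducible or not, $\nu$ exists in $[0,\infty]$ and
$$\nu+\nu_f=\sup_{g\in L^2(\pi)}\bigl\{4\langle f,g\rangle-\mathbb E(\nabla g)^2\bigr\}.\tag{2}$$
If $(I-P)g=f$, the supremum is attained at $g$ and equals $2\langle f,g\rangle$. These facts are classical (Kipnis and Varadhan 1986; Caracciolo et al. 1990), and SI text 1 recalls the argument.

## 3. The case of a model probability

Let $A$ be a set of models, such as one tree or all trees containing a given split. Passing to the complement if necessary, assume $0<p=\pi(A)\le\frac12$. Let $r$ be the largest probability of a model outside $A$, and put
$$q=1-p-r,\qquad s_0=\min\Bigl\{1,\ 2p+2q\,\frac{1-2p}{1-p}\Bigr\}.$$
Then $s_{\max}=\min\{1,2(p+q)\}$ and $2p\le s_0\le s_{\max}$.

**Theorem 1.** *Let $0<s\le s_{\max}$. Among reversible chains with $P_{\rm jump}=s$, the efficiency for estimating $p$ has a maximum $E^*(s)$, given by*
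$$\frac1{E^*(s)}=\begin{cases}\dfrac{4p(1-p)}{s}-1, & s\le 2p,\\[2mm] 1-2p, & 2p\le s\le s_0,\\[1mm] 1-2p+\dfrac{(1-p)(s-s_0)^2}{2\,[\,pq-(p+q-s/2)^2\,]}, & s_0<s\le s_{\max}.\end{cases}\tag{3}$$
*This holds for any number of models, each with or without parameters.*

The proof is in SI text 2. As bounds, the first two lines follow from the known inequality $1/E\ge(1+\rho_1)/(1-\rho_1)$, where $\rho_1$ is the lag-1 autocorrelation (Madras and Slade 1993, ch. 9). The theorem identifies exactly where those bounds are attained and what replaces them elsewhere.

Thus additional jumps help up to $2p$, make no difference up to $s_0$, and necessarily do harm beyond $s_0$. A chain can maximize $P_{\rm jump}$ and $E$ together if and only if $s_0=s_{\max}$, that is, if $p=\frac12$, $q=0$ or $r\le q$.

## 4. Optimal Markov chains for an arbitrary function

### 4.1 The minimum variance

Let $F$ be the nonincreasing function on $(0,1)$ for which $F(U)$ is distributed as $f(\omega)$ when $U$ is uniform. The *Lorenz curve* of $f$ is
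$$L(t)=\int_0^tF(u)\,du .$$
It is concave, vanishes at 0 and 1, and has maximum $m=\frac12\mathbb E_\pi|f|$.

For $0<s\le1$, let $C_s$ be the smallest concave function on $[0,1]$ satisfying
$$C_s(t)\ge\max\{L(t),L(1-t)\}\ \text{ for all }t,\qquad C_s(\tfrac s2)\ge m,\qquad C_s(1-\tfrac s2)\ge m.\tag{4}$$
Write $c_s$ for its derivative. The value $s=1$ corresponds to the unconstrained problem.

**Theorem 2.** *Let $\pi$ be any distribution on a standard Borel space, let $f\in L^2(\pi)$ be centered and nonzero, and let $0<s\le1$.*

*(a) The minimum of $\nu(f,P)$ over reversible chains with $J_f\le s$ is*
$$\boxed{\ \nu^*(s)=\int_0^1c_s(t)^2\,dt-\nu_f\ }\tag{5}$$
*and it is attained by the chain of section 4.2. If $f$ depends only on the model, the same holds under the constraint $P_{\rm jump}\le s$.*

*(b) The function $\nu^*$ is strictly decreasing on $(0,s_*]$ and constant on $[s_*,1]$, where*
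$$s_*=2\min\bigl\{\pi\{f>0\},\ \pi\{f<0\}\bigr\}.\tag{6}$$

*(c) Restricting to uniformly ergodic chains does not change the infimum in (a).*

The proof is in SI text 3. It rests on an equivalence: $\nu^*(s)$ is the least variance of $Z-f(\omega)$ over all symmetrically distributed $Z$ with $\mathbb E(Z\mid\omega)=f(\omega)$ and $\mathbb P\{Z\ne0\}\le s$. In words, *the unavoidable Monte Carlo variance is the variance of the smallest unbiased noise that makes $f$ symmetric*. In particular, $\nu^*(1)=0$ exactly when $f$ has a symmetric distribution.

Symmetrization by independent noise, a different problem, was studied by Kagan et al. (1999). The use of concave majorants comes from the lattice structure of the convex order (Müller and Scarsini 2006).

If $f$ depends only on the model, then $s_*\le s_{\max}$, because the most probable model is missing from at least one of the two sets in eq. 6. So eq. 1 says how often a chain can jump, while eq. 6 says how often a fully efficient reversible chain must jump.

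### 4.2 The optimal chain

Put $\phi=c_s-F$, with positive and negative parts $\phi_\pm$. Let $\Psi_\pm(t)=\int_0^t\phi_\pm$ and $\Psi_\pm^{-1}(x)=\min\{t:\Psi_\pm(t)\ge x\}$. One iteration from $\omega$ has three steps.

1. Draw $u$ uniformly between $\pi\{f>f(\omega)\}$ and $\pi\{f\ge f(\omega)\}$.
2. Put $\hat u=\Psi_-^{-1}(\Psi_+(u))$ if $\phi(u)>0$, and $\hat u=\Psi_+^{-1}(\Psi_-(u))$ if $\phi(u)<0$. In these two cases, set $Z=c_s(\hat u)$ with probability $\phi(u)/[c_s(u)-c_s(\hat u)]$. Otherwise set $Z=c_s(u)$.
3. Let $z$ be the value obtained. If $z=0$, stay. If not, draw $\omega'$ from the conditional distribution of the state given $Z=-z$, under the joint distribution defined by $\pi$ and steps 1–2.

Step 2 is the martingale coupling of Jourdain and Margheriti (2020). Step 3 applies the antithetic principle (Hammersley and Morton 1956) to $Z$. If $f$ depends only on the model, step 3 draws the new parameters from their within-model posterior.

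This chain may be reducible. On a finite space we can say exactly when that is unavoidable (SI text 4).

**Proposition 1.** *Let the state space be finite, with $\pi$ positive. An irreducible reversible chain attains $\nu^*(1)$ if and only if $C_1$ has no corner $\tau\in(0,\frac12)$ at which $L(\tau)=L(1-\tau)=C_1(\tau)$.*

### 4.3 Three-model example

Take three equally probable models and $f=(-2,-1,3)$, so that $\nu_f=\frac{14}3$. Here $L(\frac13)=1$ and $L(\frac23)=\frac23$, and $c_1$ equals $3,0,-3$ on the three thirds of $(0,1)$. Hence $\nu^*(1)=\frac43$ and $E=3.5$, attained by
$$P^*=\begin{bmatrix}\frac13&0&\frac23\\[1mm]0&\frac23&\frac13\\[1mm]\frac23&\frac13&0\end{bmatrix},\qquad P_{\rm jump}=\tfrac23 .$$

The function $f$ is not an eigenvector of $P^*$, and neither of the obvious rules finds this chain. The only reversible chain with $P_{\rm jump}=1$ has $E=3$. The chain minimizing $\rho_1$ swaps models 1 and 3, never leaves model 2, and has $E=0$.

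### 4.4 Bayes-factor example

If $f$ is bounded and $s\le2m/\|f\|_\infty$, the graph of $C_s$ is a trapezoid and $\nu^*(s)=4m^2/s-\nu_f$.

The error in an estimated log Bayes factor between models $j$ and $k$ is, to first order, the sample mean of $f=\mathbf 1_j/\pi_j-\mathbf 1_k/\pi_k$. Here $m=1$ and $s_*=2\min\{\pi_j,\pi_k\}=2m/\|f\|_\infty$. The highest efficiency is therefore $(\pi_j+\pi_k)/|\pi_j-\pi_k|$, whatever other models are present.

### 4.5 Uniform and Gaussian examples

Consider the two-model examples of Jiao et al. (2026). Set $\theta=0$ under $H_0$, and suppose that we want the model-averaged mean of $\theta$.

Let $\theta$ be uniform on $(0,1)$ under $H_1$, with $\pi_1\le\frac12$. Then $f=\theta-\pi_1/2$ and $\nu_f=\pi_1/3-\pi_1^2/4$. Up to the point where $L$ reaches its maximum, $L(1-t)$ is linear and lies below $L(t)$. So $C_1$ follows $L$ to that point and is then flat up to $\frac12$, giving
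$$\nu^*(1)=\tfrac23\pi_1\bigl(1-\tfrac{\pi_1}2\bigr)^3-\nu_f .$$
For $\pi_1=0.3$ the highest efficiency is 1.71.

If instead $\theta$ is standard normal under $H_1$, then $f$ is symmetric and $\nu^*(1)=0$.

## 5. Non-reversible chains

A cross-model move followed by a within-model move is generally not reversible, even if each move is. Our bounds still apply when the second move is a draw from the within-model posterior, as in algorithm A1 of Jiao et al. (2026), and more generally as follows.

**Proposition 2.** *Let $P=P_1W$, where $P_1$ and $W$ are reversible, $W$ never changes the model, and $W$ is nonnegative definite on $L^2(\pi)$. Let $\bar P$ be the reversible chain that has the same distribution of $(k,k')$, chooses $k'$ using $k$ alone, and draws $\theta_{k'}$ from its posterior. Then $\nu(f,P)\ge\nu(f,\bar P)$ for every function $f$ of the model.*

Under these conditions no parameter proposal improves on the posterior, a point left open by Jiao et al. The case $W=I$ is the familiar comparison of a reversible chain with its lumped version (see Aldous and Fill 2002).

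For $K$ models, eq. 5 needs only a sort and a convex hull. If all non-reversible chains are allowed, no comparably computable answer exists unless P = NP.

**Theorem 3.** *Given a rational distribution $\pi$ on $\{0,\dots,n\}$ with $\pi_0=\frac13$, consider the infimum of the asymptotic variance for estimating $\pi_0$, over all irreducible chains on this set with stationary distribution $\pi$. Deciding whether this infimum is zero is NP-hard. So is approximating it within any multiplicative factor.*

Both results are proved in SI text 5.

## 6. Cross-tree moves in phylogenetics

In the primate data of Jiao et al. (2026), the best tree has posterior probability 0.526. For estimating it, eq. 3 gives $E^*(s)=s/(0.9973-s)$.

| Move | Reported $P_{\rm jump}$ | Reported $E$ | $E^*(P_{\rm jump})$ |
|---|---|---|---|
| Subtree pruning and regrafting | 0.0102 | 0.0086 | 0.0103 |
| Nearest-neighbor interchange (NNI) | 0.1689 | 0.178 | 0.204 |
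| NNI, branch weights | 0.3388 | 0.397 | 0.515 |
| NNI, branch and parsimony weights | 0.5569 | 0.819 | 1.26 |

These algorithms reach 65–87% of the reversible optimum at their own jump rates. The comparison is only indicative, because their within-tree moves need not be nonnegative definite.

The second-best tree shows all three regimes of Theorem 1. With $p=0.438$, $r=0.526$ and $q=0.036$, the optimum $E=8.06$ is attainable for $0.876\le P_{\rm jump}\le0.892$. At the bound of eq. 1, $P_{\rm jump}=0.948$, the best efficiency is only 5.55.

## 7. Discussion

The best reversible efficiency depends on the target only through the distribution of $f$. The number of models and their dimensions play no further part. Like the optimal chains of Frigessi et al. and Jiao et al., ours requires knowledge of the posterior, so it is a benchmark rather than a practical sampler.

Three problems are not settled here. When $f$ depends on the parameters, Theorem 2 solves the unconstrained problem and the problem with a limit on $J_f$, but not the one with a limit on $P_{\rm jump}$. The loss caused by forcing too many jumps is determined only for probabilities of sets of models. Finally, when moves are restricted to neighboring trees, eq. 5 remains a lower bound on $\nu$ but need not be attained. The program of Xi and Wang (2026) addresses such restrictions numerically.

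# Supplemental Information

## SI text 1. The variational formula

Suppose that the lag-$j$ autocovariance of $f$ is $\langle f,S^jf\rangle$ for a self-adjoint contraction $S$. Let $\mu$ be the spectral measure of $f$ for $S$. Then $N\,\mathbb V(\tilde I)=\int h_N\,d\mu$, where
$$h_N(\lambda)=1+2\sum_{j=1}^{N-1}(1-j/N)\lambda^j .$$
This converges to $(1+\lambda)/(1-\lambda)$, increasingly on $[0,1]$ and uniformly on $[-1,0]$. Hence $\nu+\nu_f=\int2(1-\lambda)^{-1}d\mu$.

For $\delta>0$, completing the square gives
$$\int\frac{2\,d\mu}{1+\delta-\lambda}=\sup_g\bigl\{4\langle f,g\rangle-2\langle g,(I-S)g\rangle-2\delta\langle g,g\rangle\bigr\}.$$
Taking the supremum over $\delta$ on both sides,
$$\nu+\nu_f=\sup_g\bigl\{4\langle f,g\rangle-2\langle g,(I-S)g\rangle\bigr\}.\tag{S1}$$
The expression in braces is concave in $g$, and is maximized by any solution of $(I-S)g=f$. For a reversible chain take $S=P$. Since $\mathbb E(\nabla g)^2=2\langle g,(I-P)g\rangle$, we obtain eq. 2.

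## SI text 2. Proof of Theorem 1

Here $f=\mathbf 1_A-p$ and $\nu_f=p(1-p)$. Any symmetric nonnegative array $(w_{jk})$ with row sums $\pi_j$ defines a reversible chain: move from model $j$ to model $k$ with probability $w_{jk}/\pi_j$, and draw $\theta_k$ from its posterior. Its jump probability is the off-diagonal mass of the array.

**(i) The case of $s\le2p$.** For any reversible chain, take $g=\alpha\mathbf 1_A$ in eq. 2 and optimize over $\alpha$. This gives $\nu+\nu_f\ge4\nu_f^2/J_f$. Since $J_f\le\min\{s,2p\}$, the first two lines of eq. 3 are lower bounds on $1/E$.

Set $w_{jk}=w_{kj}=s\pi_j\pi_k/(2\nu_f)$ for $j\in A$ and $k\notin A$, and put the remaining mass on the diagonal. This is possible because $s\le2p\le2(1-p)$. Then $P_{\rm jump}=s$ and $(I-P)f=sf/(2\nu_f)$. Hence $\nu+\nu_f=4\nu_f^2/s$, and the bound is attained.

**(ii) The case of $2p\le s\le s_0$.** At $s=2p$, the array above leaves mass $\kappa\pi_k$ on the diagonal for each $k\notin A$, where $\kappa=(1-2p)/(1-p)$. As $f$ is constant outside $A$, rearranging this mass symmetrically among those models, with the same row sums, changes neither $Pf$ nor $\nu$.

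Represent those models as arcs of lengths $\kappa\pi_k$ filling a circle, and pair antipodal points. A model is paired with itself only if its arc exceeds half the circle, so the diagonal mass is $\kappa(r-q)_+$. The jump probability is then $1-\kappa(r-q)_+=s_0$. Mixing this array with the one for $s=2p$ gives every intermediate value.

**(iii) The case of $s_0<s\le s_{\max}$.** Now $s_0=2p+2\kappa q$ and $q>0$. Put $y=p+q-s/2$ and $D=pq-y^2$. Then
$$0\le y<\frac{pq}{1-p}\le\min\{p,q\},\qquad pq-(1-p)y=\tfrac12(1-p)(s-s_0),\tag{S2}$$
and so $D>0$.

Let $R$ be a model outside $A$ with probability $r$, and let $B$ consist of the other models outside $A$. Define symmetric flows between these three blocks by
$$w_{AB}=y,\quad w_{AR}=p-y,\quad w_{BR}=q-y,\quad w_{RR}=1-s,\quad w_{AA}=w_{BB}=0,$$
and spread them within blocks in proportion to $\pi_j\pi_k$. The resulting chain $P^*$ has $P_{\rm jump}=s$.

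Let $g$ equal $\alpha,0,-\beta$ on $A,R,B$ respectively, where
$$\alpha=\frac{pq(1-p-y)}D>0,\qquad\beta=\frac{p\,[pq-(1-p)y]}D>0 .$$
These satisfy $p\alpha+y\beta=p(1-p)$ and $y\alpha+q\beta=pq$. That is, $(I-P^*)g=f$ on $A$ and on $B$. The equation also holds on $R$, since both sides have mean zero. Therefore
$$\nu(f,P^*)+\nu_f=2[p(1-p)\alpha+pq\beta]=2p(1-p)^2+\frac{2p\,[pq-(1-p)y]^2}{D}.$$
By eq. S2 this is the third line of eq. 3.

Now take any reversible chain with $P_{\rm jump}=s$, and write $v_{AB}=\mathbb P\{k\in A,k'\in B\}$, and so on. For the same $g$,
$$\begin{aligned}\tfrac12\mathbb E(\nabla g)^2&=v_{AR}\alpha^2+v_{BR}\beta^2+v_{AB}(\alpha+\beta)^2\\&=\alpha(\alpha+\beta)(v_{AR}+v_{AB})+\beta(\alpha+\beta)(v_{BR}+v_{AB})-\alpha\beta(v_{AR}+v_{BR}).\end{aligned}$$
We have $v_{AR}+v_{AB}\le p$ and $v_{BR}+v_{AB}\le q$. Since $R$ is a single model, we also have $v_{AR}+v_{BR}=r-v_{RR}\ge r-(1-s)$. All three inequalities are equalities for $P^*$, so $P^*$ maximizes $\mathbb E(\nabla g)^2$. As $g$ attains the supremum in eq. 2 for $P^*$, every competing chain has $\nu\ge\nu(f,P^*)$. ∎

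## SI text 3. Proof of Theorem 2

### Chains and symmetric variables

The first lemma adapts Thomson's principle for electrical networks (Doyle and Snell 1984), which Xi and Wang (2026) also use. The additional point is that only the distribution of the current matters, because a chain can be rebuilt from it.

**Lemma 1.** *(a) If $P$ is reversible and $\nu<\infty$, there is an antisymmetric function $Z$ of $(\omega,\omega')$ such that*
$$\mathbb E(Z\mid f(\omega))=f(\omega),\qquad\mathbb P\{Z\ne0\}\le J_f,\qquad\mathbb EZ^2\le\nu+\nu_f .$$
*In particular, $Z$ is symmetrically distributed.*

*(b) Conversely, let $\omega\sim\pi$, and let $Z$ be symmetrically distributed and square-integrable, with $\mathbb E(Z\mid\omega)=f(\omega)$. Given $\omega$ and $Z=z$, draw $\omega'$ from the conditional distribution of the state given $Z=-z$. Optionally, put $\omega'=\omega$ instead whenever $z=0$. The resulting chain is reversible and has $\nu+\nu_f\le\mathbb EZ^2$.*

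*Proof.* (a) Applying eq. 2 to all multiples of $g$ gives
$$4\langle f,g\rangle^2\le(\nu+\nu_f)\,\mathbb E(\nabla g)^2 .$$
Let $G$ be the space of all $\nabla g$ with $g\in L^2(\pi)$ a function of $f$. On $G$, the map $\nabla g\mapsto2\langle f,g\rangle$ is thus a well-defined linear functional, with squared norm at most $\nu+\nu_f$. Let $Z$ be its Riesz representative in the $L^2$ closure of $G$.

Elements of $G$ are antisymmetric and vanish when $f(\omega)=f(\omega')$. Both properties pass to $Z$, the first because swapping the two states preserves their joint distribution. For every square-integrable function $g$ of $f$,
$$2\langle f,g\rangle=\mathbb E(Z\,\nabla g)=2\,\mathbb E[Zg(\omega)],$$
which gives the conditional mean.

(b) The triples $(\omega,\omega',Z)$ and $(\omega',\omega,-Z)$ have the same distribution. So the chain is reversible, and $\mathbb E(Z\,\nabla g)=2\,\mathbb E[Zg(\omega)]=2\langle f,g\rangle$ for all $g\in L^2(\pi)$. Hence
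$$4\langle f,g\rangle-\mathbb E(\nabla g)^2=\mathbb EZ^2-\mathbb E(Z-\nabla g)^2\le\mathbb EZ^2 .$$
Now apply eq. 2. ∎

### Coupling

The existence statement in the next lemma is a form of Strassen's (1965) theorem. The construction is that of Jourdain and Margheriti (2020), and we include its short verification.

**Lemma 2.** *Let $a,b$ be nonincreasing integrable functions on $(0,1)$ with $\int_0^ta\ge\int_0^tb$ for all $t$, and equality at $t=1$. Then there are uniform variables $U,V$ with $\mathbb E(a(V)\mid U)=b(U)$. If $a\in L^2$, then $\int a^2\ge\int b^2$, with equality only if $a=b$ almost everywhere.*

*Proof.* Put $\phi=a-b$ and $\Psi_\pm(t)=\int_0^t\phi_\pm$. Then $\Psi_+\ge\Psi_-$, and the two have a common value $\delta$ at 1. If $\delta=0$, take $V=U$.

Otherwise let $u_\pm=\Psi_\pm^{-1}(x)$ for $0<x<\delta$. Then $u_+\le u_-$, and $u_\pm$ carries Lebesgue measure on $(0,\delta)$ to $\phi_\pm(t)\,dt$. So for almost every $x$,
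$$a(u_+)>b(u_+)\ge b(u_-)>a(u_-),$$
and $\Delta(x)=a(u_+)-a(u_-)$ exceeds both $|\phi(u_+)|$ and $|\phi(u_-)|$.

Place mass $dx/\Delta(x)$ at each of the points $(u_+,u_-)$ and $(u_-,u_+)$. Each marginal of this symmetric measure is carried by $\{\phi\ne0\}$ and has density at most $(\phi_++\phi_-)/|\phi|=1$. Add mass on the diagonal to make the marginals uniform, and let $(U,V)$ have the resulting distribution. For bounded $h$,
$$\mathbb E\bigl[h(U)\{a(V)-a(U)\}\bigr]=\int_0^\delta[h(u_-)-h(u_+)]\,dx=-\int_0^1h\phi .$$
Thus $\mathbb E(a(V)\mid U)=a(U)-\phi(U)=b(U)$.

If $a\in L^2$, it follows that $\int a^2=\int b^2+\mathbb E[a(V)-b(U)]^2$. When the last term vanishes, the nonincreasing functions $a$ and $b$ have the same distribution, so they agree almost everywhere. ∎

### The minimum

Write $L_Y$ for the Lorenz curve of a centered variable $Y$. By the Neyman–Pearson lemma,
$$L_Y(t)=\max\{\mathbb E(YH):0\le H\le1,\ \mathbb EH=t\},\tag{S3}$$
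where $H$ ranges over random variables, and a function of $Y$ attains the maximum. Consequently $\mathbb E(Z\mid Y)=Y$ implies $L_Z\ge L_Y$.

**(a) Lower bound.** Let $P$ be reversible with $J_f\le s$ and $\nu<\infty$, and take $Z$ from Lemma 1(a). The curve $L_Z$ is concave, symmetric about $\frac12$, and at least $L$. Since $\mathbb P\{Z>0\}=\mathbb P\{Z<0\}\le s/2$, it equals its maximum throughout $[s/2,1-s/2]$, and that maximum is at least $m$. So $L_Z$ satisfies eq. 4, and $0\le C_s\le L_Z$.

At least one such chain exists, namely $Q=(1-s)I+s\Pi$, where $\Pi$ is independent sampling. Hence $C_s$ vanishes continuously at both ends and is the integral of $c_s$. Lemma 2 now gives
$$\int_0^1c_s^2\le\mathbb EZ^2\le\nu+\nu_f .$$
This is the lower bound. Taking $P=Q$ also shows that $c_s\in L^2$.

**Attainment.** By minimality, $C_s$ is symmetric about $\frac12$ and at most $m$. It therefore equals $m$ on $[s/2,1-s/2]$. So for uniform $V$, the variable $Z=c_s(V)$ is symmetric, with $\mathbb P\{Z\ne0\}\le s$.

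When $\omega\sim\pi$, step 1 of section 4.2 produces a uniform $U$ with $F(U)=f(\omega)$. Step 2 draws $c_s(V)$ given $U$ from the coupling of Lemma 2, with $a=c_s$ and $b=F$. Hence $\mathbb E(Z\mid\omega)=f(\omega)$. By Lemma 1(b), the chain is reversible with $\nu+\nu_f\le\int c_s^2$.

This chain changes state with probability at most $s$, so both $J_f$ and $P_{\rm jump}$ are at most $s$. For a function of the model, $P_{\rm jump}\le s$ implies $J_f\le s$, so the lower bound holds under either constraint.

**(b)** The curve $L$ equals $m$ exactly on $[\pi\{f>0\},\,1-\pi\{f<0\}]$. Thus $M(t)=\max\{L(t),L(1-t)\}$ is nondecreasing on $[0,s_*/2]$ and first reaches $m$ at $s_*/2$. For $s\ge s_*$, the last two conditions in eq. 4 follow from the first and concavity. So $C_s$ does not depend on $s$ in that range.

Let $s<s'\le s_*$. Clearly $C_s\ge C_{s'}$. Choose $\tau\in(s/2,s'/2)$, and consider
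$$t\mapsto m-[m-M(\tau)]\bigl(1-\min\{t,1-t\}/\tau\bigr)_+ .$$
This function is concave, satisfies eq. 4 for $s'$, and is below $m$ at $s/2$. Hence $C_{s'}\ne C_s$, and Lemma 2 gives $\nu^*(s)>\nu^*(s')$.

**(c)** Let $P^*$ be the chain of section 4.2, and put $P_\epsilon=(1-\epsilon)P^*+\epsilon Q$ for $0<\epsilon<1$. This chain is reversible and changes state with probability at most $s$. It is uniformly ergodic because $P_\epsilon\ge\epsilon s\Pi$. Its value of $\mathbb E(\nabla g)^2$ is at least $1-\epsilon$ times that of $P^*$. Rescaling $g$ in eq. 2 gives
$$\nu(f,P_\epsilon)+\nu_f\le\frac{\nu^*(s)+\nu_f}{1-\epsilon}.$$
Let $\epsilon\to0$. ∎

## SI text 4. Proof of Proposition 1

On a finite space $C_1$ is piecewise linear.

**Necessity.** Suppose that a corner $\tau$ as in the statement exists. Let $P$ be optimal, and take $Z$ from Lemma 1(a). The equality case of Lemma 2 gives $L_Z=C_1$.

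Choose $z>0$ strictly between the two slopes at $\tau$, and put $H_0=\mathbf 1\{Z>z\}$. Let $H$ be a function of $f(\omega)$ attaining $L(\tau)$ in eq. S3. Then $\mathbb EH=\mathbb EH_0=\tau$ and $\mathbb E(ZH)=\mathbb E(ZH_0)=C_1(\tau)$. The nonnegative variable $(Z-z)(H_0-H)$ has mean zero and $Z\ne z$, so $H_0=H$ almost surely.

Thus the event $\{Z>z\}$ is determined by $\omega$. The same argument at $1-\tau$ applies to $\{Z>-z\}$. Hence $\{|Z|>z\}=\{\omega\in B\}$ almost surely, for a set $B$ with $\pi(B)=2\tau\in(0,1)$. By antisymmetry this event also equals $\{\omega'\in B\}$. So $B$ is closed and $P$ is reducible.

**Sufficiency.** The argument is a finite version of the decomposition of martingale couplings into components (Beiglböck and Juillet 2016). Consider the joint distributions of $(\omega,Z)$ with $\omega\sim\pi$, $L_Z=C_1$ and $\mathbb E(Z\mid\omega)=f(\omega)$. They form a nonempty convex set, so one of them has maximal support. View that support as a bipartite graph between states and values of $Z$.

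We claim that the values in each connected component are consecutive. If not, some value $z$ lies between two values of another component. Along a path joining those two values, some state $j$ has neighbors $z^-<z<z^+$. Let $k$ be a neighbor of $z$, and write $z=\lambda z^-+(1-\lambda)z^+$. Adding a small positive multiple of
$$(\delta_j-\delta_k)\otimes\bigl(\delta_z-\lambda\delta_{z^-}-(1-\lambda)\delta_{z^+}\bigr)$$
preserves nonnegativity, both marginals and the conditional means. It also enlarges the support, which is a contradiction.

Form the chain of Lemma 1(b), redrawing the state also when $Z=0$. This chain is optimal. Suppose that it has a nonempty proper closed set $B$, and let $\mathcal Z$ be the set of values adjacent to $B$. Every state adjacent to a value in $-\mathcal Z$ lies in $B$. Hence $\mathcal Z=-\mathcal Z$, and $B\cup\mathcal Z$ is a union of some, but not all, of the components.

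There are therefore two consecutive values of which exactly one is in $\mathcal Z$. They are the slopes at a corner $\tau$ of $C_1$, and $\tau\ne\frac12$ because $\mathcal Z=-\mathcal Z$. No component has values on both sides of this corner. So the event that $Z$ is at least the larger slope has the form $\{\omega\in B'\}$, with $\pi(B')=\tau$. By eq. S3,
$$C_1(\tau)=\mathbb E[Z\mathbf 1_{B'}(\omega)]=\mathbb E_\pi(f\mathbf 1_{B'})\le L(\tau),$$
so $C_1(\tau)=L(\tau)$. Since $\mathcal Z=-\mathcal Z$, the same holds at $1-\tau$. The smaller of $\tau$ and $1-\tau$ is then a corner of the excluded kind. ∎

## SI text 5. Proofs for non-reversible chains

**Proof of Proposition 2.** Put $S=W^{1/2}P_1W^{1/2}$, a self-adjoint contraction. Every function $g$ of the model satisfies $Wg=g$, and hence $W^{1/2}g=g$. It follows that $\langle f,P^jf\rangle=\langle f,S^jf\rangle$ for all $j$, so eq. S1 applies. For such $g$ we also have
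$$\langle g,Sg\rangle=\langle g,P_1g\rangle=\langle g,\bar Pg\rangle .$$

Under $\bar P$ the model index is itself a reversible Markov chain. By eq. S1 for that chain, restricting the supremum to functions of the model gives exactly $\nu(f,\bar P)+\nu_f$. The unrestricted supremum, $\nu(f,P)+\nu_f$, is at least as large. ∎

**Proof of Theorem 3.** It is NP-complete to decide whether positive integers $a_1,\dots,a_n$ with sum $2M$ can be split into two sets of sum $M$ (Karp 1972). Given such integers, put $\pi_0=\frac13$ and $\pi_i=a_i/(3M)$.

Suppose that a split $S_1,S_2$ exists. Let the chain cycle through $0\to S_1\to S_2\to0$, choosing within each set in proportion to $\pi$. This chain is irreducible and has stationary distribution $\pi$. It visits 0 at every third step, so $\nu=0$.

Conversely, let $T$ be the return time to 0 of an irreducible chain with stationary distribution $\pi$. Renewal theory gives $\mathbb ET=1/\pi_0=3$ and $\nu=\mathbb V(T)/(\mathbb ET)^3$ (Feller 1968, ch. XIII). Hence $\mathbb P\{T\ne3\}\le27\nu$.

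If the infimum is zero, take a convergent sequence of matrices with $\nu\to0$. Since $\mathbb P\{T=3\}$ is a polynomial in the matrix entries, the limit $P$ satisfies $\pi P=\pi$ and $T=3$ almost surely.

For $i=1,2$, let $S_i$ be the support of $P^i(0,\cdot)$. Neither set contains 0. They are disjoint, because $P(k,0)$ equals 0 on $S_1$ and 1 on $S_2$. Stationarity gives $\pi(S_i)\ge\pi_0P^i(0,S_i)=\frac13$, so both sets have probability exactly $\frac13$ and form the required split.

Finally, any multiplicative approximation distinguishes zero from a positive number, and so solves the same decision problem. ∎
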